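\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\dtv}{\mathsf{d_{TV}}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\bin}{\mathsf{b}_{n,p}}
\newcommand{\sampdist}{\mathsf{b}^{\mathsf{BinSamp}}_{n,p}}
\newcommand{\exactdist}{\mathsf{b}^{\mathsf{ExactBin}}_{n,p}}
\newcommand{\sampler}{\ensuremath{\mathsf{BinSamp}}}
\newcommand{\exact}{\ensuremath{\mathsf{ExactBin}}}
\newcommand{\runtest}{\ensuremath{\mathsf{RunTest}}}
\newcommand{\clog}{\ensuremath{\mathsf{Log}}}
\newcommand{\logfact}{\ensuremath{\mathsf{LogFactorial}}}
\newcommand{\prev}{\mathit{prev}}

\begin{document}

\title{Binomial Sampling at Fixed Precision:\\ Tight Statistical Distance Bounds\\ and an Exact Constant-Time Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
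\institute{}
\maketitle

\begin{abstract}
Library routines for the Binomial distribution run in constant expected time, but their output is only approximately Binomial. Sarkar, Chakraborty and Meel bounded the statistical distance of the standard sampler at precision $\beta$ by about $1110\,\beta n2^{-\beta}$, plus a term for the approximation of factorials. Their analysis requires $\beta\ge\max(2\log_2 n,\log_2(1/p))$ and treats certain rounding errors as uniformly distributed. We first prove a smaller bound for the same sampler without these hypotheses. With correctly rounded logarithms its rounding term is $\Oh(n\log n\cdot 2^{-\beta})$, and we prove a matching lower bound for round-to-nearest arithmetic at logarithmic precision. We then show that a different acceptance test brings the distance down to zero. For every $n\le 2^\beta$ and every $\beta$-bit floating-point number $p$, our sampler is exact, performs $\Oh(1)$ expected operations, and stores $\Oh(1)$ numbers of precision $\beta$ on every execution. Its expected number of random bits is within an additive constant of the entropy. The condition $n\le2^\beta$ is necessary for all outputs to be representable.
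\end{abstract}

\section{Introduction}\label{sec:intro}

The guarantee of a randomized algorithm is proved for ideal random variables, while its implementation receives whatever a library produces. The Binomial distribution $\bin$ is a case where the two differ. Streaming algorithms and model counters sample from it with values of $n$ far too large for $n$ coins to be tossed~\cite{MVC21}. Libraries therefore use rejection methods~\cite{Hor93,KS88}, which take constant expected time but evaluate logarithms and factorials in floating-point arithmetic.

Sarkar, Chakraborty and Meel~\cite{SCM25} proposed to measure the resulting error in statistical distance, since that distance can be added directly to the failure probability of the calling algorithm. Their main theorem concerns the transformed rejection sampler \sampler{} at precision $\beta\ge\max(2\lceil\log_2n\rceil,\lceil-\log_2p\rceil)$. It states that
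\begin{equation}\label{eq:scm}
\dtv\bigl(\bin,\sampdist\bigr)\le(1110\beta+3cp+c+\alpha c)\,n\eps+15\zeta+o(\eps).
\end{equation}
Here $\eps=2^{-\beta}$, $\alpha$ is the rejection rate, $c$ is a constant of the proposal distribution, and $\zeta$ is the error of the Lanczos approximation to the factorial. The proof assumes that the rounding error of the proposal is uniformly distributed. The authors list this assumption as a limitation, and they ask for tighter bounds and for a sampler that meets a prescribed distance at little extra cost.

The question of this paper is: \emph{how small can the statistical distance be for a Binomial sampler that works at a fixed precision and runs in constant expected time?}

Our first contribution answers this for \sampler{}. Theorem~\ref{thm:upper} is an explicit bound that holds for worst-case rounding errors and needs neither of the two conditions on $\beta$. In the error model of~\cite{SCM25} it lowers the coefficient $1110$ to $267$ and $15\zeta$ to $3\zeta$. If logarithms are correctly rounded, it replaces $\beta n\eps$ by $n\eps\ln n$. Theorem~\ref{thm:lower} shows that, at logarithmic precision, the distance really is $\Omega(n\eps\ln n)$. This lower bound holds for ordinary round-to-nearest arithmetic, and it holds even if the log-factorials are correctly rounded. An improvement of~\eqref{eq:scm} by more than a constant factor in this range therefore requires a change of algorithm.

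Our second and main contribution is such a change. Theorem~\ref{thm:exact} gives a sampler \exact{} with
\[
\dtv\bigl(\bin,\exactdist\bigr)=0\qquad\text{whenever }\beta\ge\log_2n .
\]
Like \sampler{}, it takes constant expected time, needs no tables, and never raises its precision. It also uses an optimal number of random bits, up to an additive constant. The idea is to write the acceptance probability as a product of about $\sqrt{np(1-p)}$ rational factors. A coin with exactly this bias can be tossed by inspecting $\Oh(1)$ randomly chosen factors on average, so the product is never computed.

\paragraph*{Organisation}
Section~\ref{sec:prelim} fixes the arithmetic model, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:standard} proves the two bounds for \sampler{}. Section~\ref{sec:exact} presents the exact sampler, which Section~\ref{sec:case} applies to DNF counting. Section~\ref{sec:conclusion} lists limitations and open questions. Two calculations are deferred to the appendix.

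\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge1$, $0<p<1$, $q=1-p$, $\sigma^2=npq$ and $N=n+3$. We abbreviate $\bin(k)=\binom nkp^kq^{n-k}$ to $\bb(k)$, and set $\bb(k)=0$ outside $\{0,\dots,n\}$. The entropy of $\bin$ in bits is $H(\bin)$. We use the de Moivre--Laplace estimate: for fixed $K$, as $\sigma\to\infty$,
\begin{equation}\label{eq:llt}
\bb(k)=\frac{1+o(1)}{\sigma\sqrt{2\pi}}\exp\Bigl(-\frac{(k-np)^2}{2\sigma^2}\Bigr)
\quad\text{uniformly for }|k-np|\le K\sigma .
\end{equation}

\subsection{Multiple-precision Arithmetic}

Let $\bF$ consist of $0$ and the binary floating-point numbers with $\beta\ge2$ significant bits. As in~\cite{SCM25}, the exponent is unrestricted. The operations $\oplus,\ominus,\otimes$ round the exact result to a nearest element of $\bF$, so their relative error is at most $\eps=2^{-\beta}$. If $\hat s$ is the computed sum of $x_1,\dots,x_m\in\bF$, then~\cite{JR13}
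\begin{equation}\label{eq:sum}
\Bigl|\hat s-\sum_i x_i\Bigr|\le(m-1)\,\eps\sum_i|x_i| .
\end{equation}
When we count running time, a \emph{step} is one of the following: an operation $\oplus,\ominus,\otimes$; a comparison; a floor; reading or setting an exponent; drawing at most $\beta$ fair random bits.

\subsection{Approximating Logarithms and Factorials}

The standard sampler calls two routines \clog{} and \logfact{} with values in $\bF$. We assume only the following worst-case bounds, with parameters $\tau,\zeta,\kappa\ge0$.
\begin{description}
\item[(A1)] $|\clog(x)-\ln x|\le\tau+\eps|\ln x|$ for all real $x>0$. This includes any rounding of the argument.
\item[(A2)] $|\logfact(j)-\ln j!|\le2\zeta+(j+2)\bigl(\tau+\kappa\eps\ln(j+2)\bigr)$ for $0\le j\le n$.
\end{description}
The estimates used in~\cite{SCM25}, for an arithmetic-geometric-mean logarithm and a Lanczos formula of relative error $\zeta\le1/2$, imply (A1) and (A2) with $\tau=178\beta\eps$ and $\kappa=0$. The parameter $\kappa$ lets one also charge for the additions and multiplications inside \logfact{}. A correctly rounded logarithm satisfies (A1) with $\tau=2\eps$. A correctly rounded log-factorial satisfies (A2) with $\zeta=0$ and $\kappa=1$.

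\subsection{Statistical Distance}

The statistical distance of two distributions is $\dtv(\mathsf p,\mathsf q)=\frac12\sum_k|\mathsf p(k)-\mathsf q(k)|$. A rejection sampler produces weights and then normalizes them, so we need two standard facts about normalization.

\begin{lemma}\label{lem:reweight}
Let $\mathsf p$ be a distribution, let $w\ge0$ have total mass $Z>0$, and put $\mathsf q=w/Z$.
\begin{enumerate}
\item[(a)] $\dtv(\mathsf p,\mathsf q)\le\sum_k|w(k)-\mathsf p(k)|$.
\item[(b)] If $A\mathsf p\le w\le B\mathsf p$ with $A>0$, then
$\dtv(\mathsf p,\mathsf q)\le\frac{\sqrt B-\sqrt A}{\sqrt B+\sqrt A}\le\min\bigl(\frac{B-A}{B+A},\frac14\ln\frac BA\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $\sum|\mathsf q-w|=|1-Z|\le\sum|w-\mathsf p|$ and the triangle inequality. For (b), a set of $\mathsf p$-mass $x$ has $\mathsf q$-mass at most $Bx/(Bx+A(1-x))$. The excess over $x$ is largest at $x=\sqrt A/(\sqrt A+\sqrt B)$, which gives the first bound. That bound equals both $(B-A)/(\sqrt B+\sqrt A)^2$ and $\tanh(\frac14\ln\frac BA)$. \qed
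\end{proof}

\section{Related Work}\label{sec:related}

The constant-time samplers of~\cite{Hor93,KS88} are exact if real arithmetic is exact. The same is true of Devroye's sampler for discrete log-concave laws~\cite{Dev87} and of the recent loop-free sampler of Greaves~\cite{Gre26}. Loader~\cite{Loa02} observed that the log-factorial formula for $\bb(k)$ suffers from cancellation when $n$ is large, and gave a more stable formula. The analysis in statistical distance, and its division into proposal errors and acceptance errors, are due to~\cite{SCM25}. We know of no earlier lower bound on this distance.

Exact Binomial sampling from random bits is also well studied. Bringmann, Kuhn, Panagiotou, Peter and Thomas~\cite{BKPPT14} sample $\bb_{n,1/2}$ in constant expected time on a word RAM, by rejection from a staircase-shaped proposal. We use a proposal of the same kind. Farach-Colton and Tsai~\cite{FT15} reach sublinear time for general $p$ by reducing to $p=1/2$. Bodini and Durand~\cite[App.~B]{BD26} run Devroye's sampler on random bits, evaluating a few log-factorials per round. An exact test that evaluates the acceptance probability numerically has to refine it until the comparison is decided, so it does not work at a fixed precision. The entropy is a lower bound on the expected number of random bits, and it can be attained within two bits~\cite{KY76}. General-purpose samplers with this property use space at least linear in the size of the support~\cite{DS25}. To our knowledge, no earlier exact Binomial sampler combines constant expected time with a constant number of fixed-precision registers, even for $p=1/2$.

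Our acceptance test belongs to a line that starts with von Neumann~\cite{vN51} and Forsythe~\cite{For72}, who obtain probabilities of the form $e^{-x}$ from the parity of a descending run. Karney~\cite{Kar16} combined such runs with lazily generated digits to sample the normal and discrete normal laws by integer operations. We apply the run to \emph{discrete} indices, where it yields a finite product in place of an exponential. Bringmann and Friedrich~\cite{BF13} used the related alternating expansion of $(1-p)^n$ for geometric variables. The bisection argument in Lemma~\ref{lem:cost} follows Devroye and Gravel~\cite{DG17}.

\section{Analysis of the Standard Binomial Sampler}\label{sec:standard}

\subsection{The Standard Sampling Algorithm}

Transformed rejection uses a continuously differentiable function $G$ on $(-\frac12,\frac12)$ with $G'>0$, written $\mathcal H^{-1}$ in~\cite{SCM25}. For uniform $u$, the point $x=G(u)$ has the \emph{hat} density $h(x)=1/G'(u)$. Let $\widetilde G(u)$ and $\widetilde G'(u)$ be the computed values of $G(u)$ and $G'(u)$.
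\begin{description}
\item[(A3)] We have $h\le1$, and $\bb(\lfloor x\rfloor)\le\alpha h(x)$ for $0<x<n+1$. For all $u$,
\[
|\widetilde G(u)-G(u)|\le c\eps\max(|G(u)|,n),\qquad|\widetilde G'(u)-G'(u)|\le c\eps\,G'(u).
\]
\end{description}
The relative error bound $c\eps$ assumed in~\cite{SCM25} implies the two displayed inequalities. We assume nothing about the distribution of the errors. Integrating over $x$ shows that $\alpha\ge1$.

Algorithm~\ref{alg:std} is the sampler analysed in~\cite{SCM25}, with the range check made explicit. As there, $u$ and $v$ are ideal uniform variables. Sums are evaluated from left to right. The output distribution is $\sampdist$.

\begin{algorithm}[ht]
\caption{$\sampler(n,p)$}\label{alg:std}
\DontPrintSemicolon
\While{true}{
 draw $u\in(-\frac12,\frac12)$ and $v\in(0,1)$ uniformly; $k\gets\lfloor\widetilde G(u)\rfloor$\;
 \If{$0\le k\le n$}{
  $S_k\gets\logfact(n)\ominus\logfact(k)\ominus\logfact(n-k)$\;
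  $l\gets S_k\oplus(k\otimes\clog(p))\oplus((n-k)\otimes\clog(q))\oplus\clog(\widetilde G'(u))\ominus\clog(\alpha)$\;
  \lIf{$\clog(v)\le l$}{\Return $k$}
 }
}
\end{algorithm}

\subsection{Our Findings}

We state the two theorems first, and then the lemmas from which they follow.

\begin{theorem}\label{thm:upper}
Assume \textup{(A1)--(A3)}, and put
\[
\eta=\tfrac32N\tau+\bigl((\kappa+\tfrac12)\ln N+2c+32\bigr)N\eps+10\eps\ln\alpha+3\zeta .
\]
If $\eta<1$, then \sampler{} halts almost surely and $\dtv\bigl(\bin,\sampdist\bigr)\le\eta$.
\end{theorem}

With the parameters $\tau=178\beta\eps$ and $\kappa=0$ of~\cite{SCM25}, the bound reads
\[
\bigl(267\beta+\tfrac12\ln N+2c+32\bigr)N\eps+10\eps\ln\alpha+3\zeta .
\]
It does not depend on $p$ and has no unspecified remainder. With a correctly rounded logarithm and bounded $c,\kappa,\alpha$, it is $\Oh(N\eps\ln N)+3\zeta$ at every precision.

A lower bound needs some room between the hat and the target. Indeed, if $\alpha h(x)=\bb(\lfloor x\rfloor)$ everywhere, a test that errs upwards accepts every proposal and does no harm. We say that the hat has \emph{slack $K$} if $\bb(\lfloor x\rfloor)\le(1-1/K)\,\alpha h(x)$ on some interval of length $\sigma/K$ inside $[np-K\sigma,np+K\sigma]$. H\"ormann's hat, as specified in~\cite{SCM25}, has slack $K$ for every $K\ge4$ once $\sigma$ is large (Appendix~\ref{app:proofs}).

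\begin{theorem}\label{thm:lower}
For every $K\ge2$ there are $\gamma>0$ and $\sigma_0$ with the following property. Assume \textup{(A1)--(A3)} for a hat with slack $K$, where $c,\alpha\le K$, $\tau\le n\eps$ and $\eta\le1/(2K)$. If $p\le\frac12$, $\sigma\ge\sigma_0$ and $\beta\le\log_2n+K\log_2\sigma$, then
\[
\dtv\bigl(\bin,\sampdist\bigr)\ge\gamma\,n\eps\ln n .
\]
\end{theorem}

In this range, and with correctly rounded routines, the distance is therefore $\Theta(n\eps\ln n)$. Theorem~\ref{thm:lower} also covers the setting of~\eqref{eq:scm} with fixed $p\le\frac12$, $\beta=2\lceil\log_2n\rceil$, $\tau=178\beta\eps$ and small $\zeta$. There it gives a distance of $\Omega(\beta n\eps)$.

In the next three lemmas we assume (A1)--(A3) and $\eta<1$. Put
\[
\rho=c(n+2)\eps,\qquad E=6\zeta+3N\tau+(2\kappa+1)N\eps\ln N,\qquad\Lambda_k=-\ln\bb(k).
\]
From $\eta<1$ and $N\ge4$ we get
\begin{equation}\label{eq:small}
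N\eps<\tfrac1{32},\quad\eps<\tfrac1{128},\quad N\tau<\tfrac23,\quad c\eps<\tfrac18,\quad\rho<\tfrac12,\quad E<2 .
\end{equation}
In particular, the integers $0,\dots,n$ belong to $\bF$.

\paragraph{Errors in the proposal.}
Let $A_k$ be the set of points $x=G(u)$ for which the computed proposal $\lfloor\widetilde G(u)\rfloor$ equals $k$. The hat density will cancel against the acceptance probability. We therefore need only the location of $A_k$, and this is why no distributional assumption is required.

\begin{lemma}\label{lem:cell}
For $0\le k\le n$, $\ (k+\rho,\,k+1-\rho)\subseteq A_k\subseteq[k-\rho,\,k+1+\rho]$.
\end{lemma}

\paragraph{Errors in the acceptance test.}
Let $T_k=S_k+k\,\clog(p)+(n-k)\,\clog(q)$, where the displayed sums and products are exact. The dominant errors are already present in $T_k$, and the rest of the test adds little.

\begin{lemma}\label{lem:T}
For $0\le k\le n$,
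\[
\bigl|S_k-\ln\tbinom nk\bigr|\le E-N\tau+N\eps,\qquad|T_k-\ln\bb(k)|\le E-3\tau+(2N+\Lambda_k)\eps .
\]
\end{lemma}

\begin{lemma}\label{lem:accept}
Let $x\in A_k$ satisfy $\alpha h(x)\ge\bb(k)$, where $0\le k\le n$. Given $x$, the probability of acceptance is $a(x)=\min\bigl(1,e^{T_k+\delta}/(\alpha h(x))\bigr)$ for some $\delta=\delta(x)$ with
\[
|\delta|\le D_k:=3\tau+2c\eps+20\eps(N+\Lambda_k+\ln\alpha).
\]
\end{lemma}

\paragraph{The source of the lower bound.}
The number $S_k$ is a difference of floating-point numbers of size about $n\ln n$. It therefore lies on a grid of spacing about $n\eps\ln n$. The last lemma shows that $\ln\bb(k)$ cannot stay close to such a grid, even after an affine function of $k$ is subtracted. Write $\nabla_\ell f(k)=f(k+\ell)-f(k)$.

\begin{lemma}\label{lem:diff}
For every $K\ge2$ there is $\gamma_1>0$ such that the following holds for $p\le\frac12$ and all sufficiently large $\sigma$. Let $J\subseteq[np-K\sigma,np+K\sigma]$ be a set of at least $\sigma/(2K)$ consecutive integers, and let $\sigma^{-K}\le\Delta\le1$. Then there are integers $2\le r\le K+3$ and $\ell\ge1$ with $r\ell\le|J|/2$ such that
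\[
\gamma_1\Delta\le|\nabla_\ell^r\ln\bb(k)|\le\Delta/2\qquad\text{whenever }k,\,k+r\ell\in J .
\]
\end{lemma}

\subsection{Detailed Technical Analysis}

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $w(k)$ be $\alpha$ times the probability that one round returns $k$, so that
\begin{equation}\label{eq:w}
w(k)=\int_{A_k}\alpha h(x)\,a(x)\,dx .
\end{equation}
Put $g=21\eps<1$ and $E'=E+2c\eps+22N\eps+20\eps\ln\alpha$. Lemma~\ref{lem:T} gives
\begin{equation}\label{eq:total}
|T_k-\ln\bb(k)|+D_k\le E'+g\Lambda_k .
\end{equation}
Where $\alpha h(x)\ge\bb(k)$, Lemma~\ref{lem:accept} shows that the integrand of~\eqref{eq:w} equals $\min(\alpha h(x),e^{T_k+\delta})$. By~\eqref{eq:total} it then lies between $e^{-E'}\bb(k)^{1+g}$ and $e^{E'}\bb(k)^{1-g}$. By (A3), this case includes all of $(k+\rho,k+1-\rho)$. Where $\alpha h(x)<\bb(k)$, the same upper bound holds trivially. Lemma~\ref{lem:cell} now yields
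\[
(1-2\rho)\,e^{-E'}\,\bb(k)^{1+g}\le w(k)\le(1+2\rho)\,e^{E'}\,\bb(k)^{1-g}.
\]
In particular $w>0$. So the sampler halts almost surely, and $\sampdist$ is the normalization of $w$.

By the last display we can write $w(k)=w_1(k)w_2(k)w_3(k)$ with
\[
\bb(k)^{1+g}\le w_1(k)\le\bb(k)^{1-g},\qquad|w_2(k)-1|\le2\rho,\qquad|\ln w_3(k)|\le E' .
\]
For $y\in[0,1]$, the tangent lines at $y=1$ give $y^{1-g}\le y+g$ and $y^{1+g}\ge y-g$. Hence $|w_1(k)-\bb(k)|\le g$. We pass from $\bb$ to the normalizations of $w_1$, $w_1w_2$ and $w$ in turn, using Lemma~\ref{lem:reweight}(a) once and Lemma~\ref{lem:reweight}(b) twice. This gives
\begin{align*}
\dtv\bigl(\bin,\sampdist\bigr)&\le21(n+1)\eps+2\rho+\tfrac12E'\\
&\le\tfrac12E+(2c+32)N\eps+10\eps\ln\alpha=\eta .
\end{align*}
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Implied constants depend only on $K$. We take $\sigma$ large, so $n\ge4\sigma^2$ is large too. Since $n\eps\ln n\le2\eta\le\frac12$, the quantity $n\eps$ is small. Let $J$ be the set of integers $k$ for which $[k,k+1)$ lies in the interval of slack. Then $|J|\ge\sigma/(2K)$. For $k\in J$, estimate~\eqref{eq:llt} gives $\bb(k)=\Omega(1/\sigma)$, and hence $\Lambda_k\le N$.

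\emph{The weights follow $T_k$.}
Let $k\in J$. The right side of~\eqref{eq:total} is at most $E'+21N\eps\le2\eta\le1/K$. For $x\in(k+\rho,k+1-\rho)$ we therefore have
\[
e^{T_k+D_k}\le e^{1/K}\bb(k)\le e^{1/K}(1-1/K)\,\alpha h(x)\le\alpha h(x).
\]
So the integrand of~\eqref{eq:w} on this interval is $e^{T_k+\delta}$, with $|\delta|\le D_k=\Oh(n\eps)$. The rest of $A_k$ has measure at most $4\rho=\Oh(n\eps)$. There the integrand is at most $e^{1/K}\bb(k)\le e^{2/K}e^{T_k}$. Consequently
\begin{equation}\label{eq:wT}
\ln w(k)=T_k+\Oh(n\eps)\qquad(k\in J).
\end{equation}

\emph{The numbers $S_k$ lie on a grid.}
Let $R$ be the largest power of two not exceeding $\frac14n\ln n$, and put $\Delta=2R\eps$. Then $\frac14n\eps\ln n<\Delta\le\frac12n\eps\ln n$. The bound on $\beta$ says that $n\eps\ge\sigma^{-K}$, so $\sigma^{-K}\le\Delta\le1$. Every element of $\bF$ of magnitude at least $R$ is a multiple of $\Delta$, and every multiple of $\Delta$ of magnitude at most $R$ is in $\bF$. Hence rounding maps $\Delta\mathbb Z$ into itself.

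For $k\in J$ we have $k\le0.6n$, and so $\ln(n!/k!)\ge\ln(n-k)!\ge R+2$. By (A2), the errors of the three log-factorials sum to at most $E<2$. Thus $\logfact(n)\ominus\logfact(k)$ and $\logfact(n-k)$ are both at least $R$. It follows that $S_k\in\Delta\mathbb Z$.

\emph{Comparison with the target.}
Put $f(k)=\ln\bigl(\sampdist(k)/\bb(k)\bigr)$. By~\eqref{eq:wT}, on $J$ this function equals $S_k-\ln\bb(k)$, plus an affine function of $k$, plus $\Oh(n\eps)$. Take $r$ and $\ell$ from Lemma~\ref{lem:diff}. The operator $\nabla_\ell^r$ annihilates affine functions, and $\nabla_\ell^rS_k\in\Delta\mathbb Z$. On the other hand, $\nabla_\ell^r\ln\bb(k)$ is at distance at least $\gamma_1\Delta$ from $\Delta\mathbb Z$. Since $n\eps<4\Delta/\ln n$,
\[
|\nabla_\ell^rf(k)|\ge\gamma_1\Delta-\Oh(n\eps)\ge\gamma_1\Delta/2\qquad\text{whenever }k,\,k+r\ell\in J .
\]
Each progression $k,k+\ell,\dots,k+r\ell$ in $J$ thus contains a point with $|f|\ge2^{-r-1}\gamma_1\Delta$. There are at least $|J|/2$ such progressions, and a point belongs to at most $r+1$ of them. Hence $\Omega(\sigma)$ points of $J$ satisfy $|e^{f(k)}-1|=\Omega(\Delta)$. Each has $\bb(k)=\Omega(1/\sigma)$, so the distance $\frac12\sum_k\bb(k)|e^{f(k)}-1|$ is $\Omega(\Delta)=\Omega(n\eps\ln n)$. \qed
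\end{proof}

We now prove Lemmas~\ref{lem:cell}--\ref{lem:accept}. The proof of Lemma~\ref{lem:diff} is in Appendix~\ref{app:proofs}.

\subsubsection{Error in the Proposal}

\begin{proof}[of Lemma~\ref{lem:cell}]
Let $x=G(u)$. If $|x|>n+2$, then (A3) gives $|\widetilde G(u)|\ge(1-c\eps)|x|>n+2-\rho>n+1$, so $x\notin A_k$. If $|x|\le n+2$, then $|\widetilde G(u)-x|\le\rho$. The range of $G$ contains $(0,n+1)$, because $h>0$ there. Both inclusions follow. \qed
\end{proof}

\subsubsection{Error in the Acceptance Test}

\begin{proof}[of Lemma~\ref{lem:T}]
Since $(n+2)+(k+2)+(n-k+2)=2N$, the errors of the three log-factorials sum to at most
\[
6\zeta+2N\tau+2\kappa N\eps\ln N=E-N\tau-N\eps\ln N .
\]
The first subtraction adds at most $\eps(n\ln n+2)\le N\eps\ln N$. The error so far is then at most $E-N\tau<2$. The second subtraction adds at most $\eps(n\ln2+2)\le N\eps$. This proves the first bound. Next,
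\begin{equation}\label{eq:lin}
k|\ln p|+(n-k)|\ln q|=\ln\tbinom nk+\Lambda_k\le n+\Lambda_k .
\end{equation}
By (A1), the error of $k\,\clog(p)+(n-k)\,\clog(q)$ is thus at most $n\tau+(n+\Lambda_k)\eps$. Adding this to the first bound gives the second. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:accept}]
Write $Q=N+\Lambda_k+\ln\alpha$. The hypothesis and (A3) give $0\le-\ln h(x)\le\Lambda_k+\ln\alpha$ and $|\ln\widetilde G'(u)+\ln h(x)|\le2c\eps<\frac14$. By (A1), \eqref{eq:small}, \eqref{eq:lin} and Lemma~\ref{lem:T}, each of
\[
|S_k|+|\clog(\alpha)|,\qquad k|\clog(p)|+(n-k)|\clog(q)|,\qquad|\clog(\widetilde G'(u))|
\]
is at most $(1+\eps)Q$. The absolute values of the five summands of $l$ therefore add up to at most $3(1+\eps)^2Q\le3.05Q$.

By~\eqref{eq:sum}, the summation contributes an error of at most $12.2\eps Q$. The two products contribute at most $1.01\eps Q$. The last two logarithms contribute at most $2\tau+2c\eps+2\eps Q$. Hence
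\begin{equation}\label{eq:l}
\bigl|l-T_k+\ln(\alpha h(x))\bigr|\le2\tau+2c\eps+16\eps Q,\qquad|l|\le3.15Q .
\end{equation}
Since $\ln v<0$, (A1) gives $(1+\eps)\ln v-\tau\le\clog(v)\le(1-\eps)\ln v+\tau$. So the test accepts if $\ln v\le(l-\tau)/(1-\eps)$, and it accepts only if $\ln v\le(l+\tau)/(1+\eps)$. Both thresholds are within $\tau+\frac\eps{1-\eps}(|l|+\tau)\le\tau+4\eps Q$ of $l$. Finally, $\Pr(\ln v\le y)=\min(1,e^y)$, and the claim follows from~\eqref{eq:l}. \qed
\end{proof}

\section{An Exact Binomial Sampler at Fixed Precision}\label{sec:exact}

\subsection{The Sampling Algorithm}

The sampler works with ratios of consecutive probabilities, moving outwards from the mode. Put
\[
\theta=(n+1)p,\qquad m=\lfloor\theta\rfloor,\qquad V=(n+1)pq,
\]
and let $s$ be the least element of $\{1,2,4,\dots\}$ with $s^2\ge V$. For a direction $\omega\in\{+1,-1\}$ and an integer $i\ge0$, define
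\begin{equation}\label{eq:pi}
\pi_i=\max\Bigl(0,\;1-\frac{i+\phi}{V+\psi\,(i+\phi)}\Bigr),\qquad
(\phi,\psi)=\begin{cases}(m+1-\theta,\;q)&\text{if }\omega=+1,\\(\theta-m,\;p)&\text{if }\omega=-1.\end{cases}
\end{equation}
We will see that $\bb(m+\omega j)/\bb(m)=\prod_{i<j}\pi_i$. In this section, intervals of indices are intervals of integers.

The proposal picks the \emph{block} $[ts,(t+1)s)$ with probability $2^{-t-1}$, and then a uniform offset $j$ in that block. The acceptance probability must make up for the factor $2^{-t}$. We spread the required factors of two over the blocks by a telescoping product, setting
\begin{equation}\label{eq:x}
x_i=1-\pi_ig_i,\qquad
g_i=\begin{cases}1+\dfrac1{s+(i\bmod s)}&\text{if }s\le i<ts,\\[1ex]1&\text{otherwise.}\end{cases}
\end{equation}
Algorithm~\ref{alg:exact} tosses a coin of bias $\prod_{i<j}(1-x_i)$. To do so it cuts the index range into pieces and runs Algorithm~\ref{alg:run} on each. The numbers $x_i$ depend on $\omega$ and $t$. They are not stored, and each is evaluated as an exact fraction when it is needed.

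\begin{algorithm}[ht]
\caption{$\exact(n,p)$}\label{alg:exact}
\DontPrintSemicolon
compute $m$, $V$ and $s$\;
\While{true}{
 draw $\omega\in\{+1,-1\}$ uniformly\;
 $t\gets$ the number of ones before the first zero in a stream of fair bits; start a new round if this count reaches $n+1$\;
 draw $j\in[ts,(t+1)s)$ uniformly\;
 \lIf{$t=0$}{start a new round with probability $1/2$}
 \lIf{$t=0$, $\omega=-1$ and $j=0$}{start a new round}
 $M\gets$ the least power of two with $M\ge4(t+1)$; \ $L\gets\max(1,s/M)$\;
 cut $[0,(t+1)s)$ into consecutive pieces $P$ of length $L$\;
 \lIf{$\runtest(P,j)$ is true for every piece $P$}{\Return $m+\omega j$}
}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\runtest(P,j)$}\label{alg:run}
\DontPrintSemicolon
$\prev\gets j$; \ $\mathit{even}\gets\text{true}$\;
\While{true}{
 draw an index $I\in P$ and a real $W\in[0,1)$ uniformly\;
 \lIf{$I<\prev$ and $W<Lx_I$}{$\prev\gets I$; \ $\mathit{even}\gets\neg\,\mathit{even}$}
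 \lElse{\Return $\mathit{even}$}
}
\end{algorithm}

\subsection{Our Findings}

Let $\exactdist$ denote the output distribution of \exact{}.

\begin{theorem}\label{thm:exact}
Let $1\le n\le2^\beta$ and $p\in\bF\cap(0,1)$. Then \exact{} can be implemented at precision $\beta$ so that
\[
\dtv\bigl(\bin,\exactdist\bigr)=0
\]
and the following hold, with absolute implied constants.
\begin{enumerate}
\item[(i)] The expected number of steps, including the set-up, is $\Oh(1)$.
\item[(ii)] On every execution it stores $\Oh(1)$ elements of $\bF$, and no operation incurs a rounding error.
\item[(iii)] The expected number of random bits is at most $H(\bin)+\Oh(1)$.
\end{enumerate}
\end{theorem}

The hypothesis on $n$ cannot be weakened for a sampler with output in $\bF$: if $n>2^\beta$, the support contains $2^\beta+1\notin\bF$. Part (iii) is optimal up to the additive constant, since every exact sampler reads at least $H(\bin)$ bits on average~\cite{KY76}.

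The proof rests on three lemmas. They concern the factors $x_i$, the run test, and the cost of the implementation.

\begin{lemma}\label{lem:factors}
The point $m$ is a mode of $\bb$, and $s\,\bb(m)\le2$. Moreover, for all $\omega$ and $t$:
\begin{enumerate}
\item[(a)] $\prod_{i<j}(1-x_i)=2^{\max(t-1,0)}\,\bb(m+\omega j)/\bb(m)$ for every $j\in[ts,(t+1)s)$;
\item[(b)] $0\le Lx_i\le1$ for $0\le i<(t+1)s$, and $x_i$ is nondecreasing on each piece.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:run}
Given $\omega$, $t$ and $j$, the call $\runtest(P,j)$ returns true with probability $\prod_{i\in P,\,i<j}(1-x_i)$. Its expected number of iterations is less than $3$.
\end{lemma}

\begin{lemma}\label{lem:cost}
Let $p=a/d$ with integers $0<a<d$. Then \exact{} can be run with $\Oh(1)$ integer variables of $\Oh(\log(nd))$ bits each. In expectation it uses $\Oh(1)$ operations and at most $\log_2s+\Oh(1)$ random bits. The operations are addition, subtraction, multiplication, comparison, shifts, bit length, integer division by $d$ or $d^2$, and drawing at most $\max(1,\log_2s)$ bits.
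\end{lemma}

\subsection{Detailed Technical Analysis}

\begin{proof}[of Theorem~\ref{thm:exact}]
\emph{Exactness.}
By Lemmas~\ref{lem:run} and~\ref{lem:factors}(a), all the run tests of a round succeed with probability $2^{\max(t-1,0)}\bb(m+\omega j)/\bb(m)$. In particular, no value outside $\{0,\dots,n\}$ is returned. Fix $0\le k\le n$. Since the pair $(-1,0)$ is discarded, exactly one pair $(\omega,j)$ leads to $k=m+\omega j$. Its block has index $t=\lfloor j/s\rfloor\le n$. Taking account of the extra coin for $t=0$, a round returns $k$ with probability
\begin{equation}\label{eq:round}
\frac12\cdot2^{-t-1}\cdot\frac1s\cdot2^{t-1}\,\frac{\bb(k)}{\bb(m)}=\frac{\bb(k)}{8s\,\bb(m)} .
\end{equation}
The rounds are independent, so the output has law $\bin$. The expected number of rounds is $8s\,\bb(m)\le16$.

\emph{Implementation for $p\ge2^{-\beta-1}$.}
Such a $p$ is a multiple of $2^{-2\beta}$. Lemma~\ref{lem:cost} applies with $d=2^{2\beta}$, so all integers have $\Oh(\beta)$ bits and the divisions are shifts. Store each integer as $\Oh(1)$ digits in base $B=2^{\lfloor\beta/2\rfloor}$. In schoolbook arithmetic on these digits, every intermediate integer has magnitude at most $(B-1)^2+2(B-1)<2^\beta$. It is therefore computed exactly in $\bF$. Carries and shifts use exponent changes and floors, and a bit length is read from the exponent of the leading digit. Each integer operation thus takes $\Oh(1)$ steps, none of which rounds. The output is at most $2^\beta$, so it is assembled exactly. This proves (i) and (ii). Part (iii) follows from Lemma~\ref{lem:cost} and
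\[
H(\bin)\ge\log_2\frac1{\bb(m)}\ge\log_2s-1 .
\]

\emph{Implementation for $p<2^{-\beta-1}$.}
Reset the exponent of $p$ to obtain $p'=2^\nu p\in[2^{-\beta-1},2^{-\beta})$. Draw $k'$ from $\bb_{n,p'}$ as above. Keep each of the $k'$ successes independently with probability $2^{-\nu}$, and return the number kept. This number has law $\bin$.

To decide whether a success is kept, read fair bits until a zero appears or $\nu$ ones have been read. The ones are counted by doubling a copy of $p$ until it equals $p'$. A decision reads at most two bits on average, and the mean of $k'$ is $np'\le1$. Also $(n+1)p'\le2$, so the call with parameter $p'$ has $s\le2$. The expected numbers of steps and of random bits are therefore both $\Oh(1)$, and (ii) still holds. \qed
\end{proof}

\subsubsection{The Acceptance Probability as a Product}

\begin{proof}[of Lemma~\ref{lem:factors}]
Write $y=i+\phi$, and note that $i\le y\le i+1$. We use the identity $kq-(n+1-k)p=k-\theta$.

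Let $\omega=+1$ and $k=m+i+1\le n+1$. Then $y=k-\theta$ and $kq=V+qy$, so
\[
\frac{\bb(k)}{\bb(k-1)}=\frac{(n+1-k)p}{kq}=1-\frac y{V+qy}=\pi_i .
\]
Let $\omega=-1$ and $k=m-i\ge0$. Then $y=\theta-k$ and $(n+1-k)p=V+py$, so
\[
\frac{\bb(k-1)}{\bb(k)}=\frac{kq}{(n+1-k)p}=1-\frac y{V+py}=\pi_i .
\]
In each direction the last of these ratios is zero. Hence
\begin{equation}\label{eq:prod}
\bb(m+\omega j)=\bb(m)\prod_{i<j}\pi_i\qquad\text{for all }j\ge0 .
\end{equation}
Since $\pi_i\le1$, the point $m$ is a mode. The function $y/(V+\psi y)$ is increasing, so $\pi_i$ is nonincreasing. This function is at most $y/V$, and for $y\ge s$ it is at least $s/(s^2+s)$. Thus
\begin{equation}\label{eq:pibounds}
1-\pi_i\le\frac{i+1}V\quad(i\ge0),\qquad\pi_i\le\frac s{s+1}\quad(i\ge s).
\end{equation}

The bound $s\,\bb(m)\le2$ is trivial for $s=1$. If $s\ge2$, the minimality of $s$ gives $V>s^2/4$. For $1\le j\le s/2-1$, equations~\eqref{eq:prod} and~\eqref{eq:pibounds} then give $\bb(m\pm j)/\bb(m)\ge1-j(j+1)/(2V)\ge\frac12$. Summing over these points and $m$ yields $1\ge\bb(m)\,s/2$.

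For (a), the product of the $g_i$ over each of the blocks $1,\dots,t-1$ is
\[
\frac{s+1}s\cdot\frac{s+2}{s+1}\cdots\frac{2s}{2s-1}=2 .
\]
All these blocks lie below $j$, and $g_i=1$ elsewhere. Now apply~\eqref{eq:prod}.

For (b), if $g_i\ne1$ then $i\ge s$ and $g_i\le(s+1)/s$. So~\eqref{eq:pibounds} gives $0\le x_i\le1-\pi_i\le1$ for all $i$. This settles the bounds when $L=1$. If $L>1$, then $s\ge2$ and $L=s/M$, so
\[
Lx_i\le\frac sM\cdot\frac{(t+1)s}V\le\frac{4(t+1)}M\le1 .
\]
Finally, $L$ divides $s$, so each piece lies within one block. On a block, $\pi_i$ and $g_i$ are both nonnegative and nonincreasing. Hence $x_i$ is nondecreasing there. \qed
\end{proof}

\subsubsection{The Run Test}

\begin{proof}[of Lemma~\ref{lem:run}]
Let $Y$ be the number of iterations in which the condition holds. The event $Y\ge\ell$ requires $j>I_1>\dots>I_\ell$ and the success of $\ell$ comparisons with $W$. An iteration draws a given index $i$ and passes the comparison with $W$ with probability $\frac1L\cdot Lx_i=x_i$. Therefore
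\[
\Pr(Y\ge\ell)=\sum_{\substack{j>i_1>\dots>i_\ell\\ i_1,\dots,i_\ell\in P}}x_{i_1}\cdots x_{i_\ell}.
\]
This is the $\ell$th elementary symmetric polynomial in the $x_i$ with $i\in P$ and $i<j$. Hence
\[
\Pr(Y\text{ is even})=\sum_{\ell\ge0}(-1)^\ell\Pr(Y\ge\ell)=\prod_{i\in P,\,i<j}(1-x_i).
\]
Likewise, the expected number of iterations is $\sum_{\ell\ge0}\Pr(Y\ge\ell)=\prod(1+x_i)\le(1+1/L)^L<3$. \qed
\end{proof}

\subsubsection{Time, Memory and Random Bits}

\begin{proof}[of Lemma~\ref{lem:cost}]
The numbers $d\theta$, $d\phi$, $d\psi$ and $d^2V$ are integers. We get $m$ and $\lceil V\rceil$ by one division each. Then $s=2^{\lceil\lambda/2\rceil}$, where $\lambda$ is the bit length of $\lceil V\rceil-1$ and the bit length of $0$ is $0$. The number $M$ is also obtained from a bit length. Both $s$ and $t$ are at most $n+1$. By~\eqref{eq:pi} and~\eqref{eq:x}, each $x_i$ is a quotient of two integers of $\Oh(\log(nd))$ bits, which are computed in $\Oh(1)$ operations. Fractions are compared by cross-multiplication.

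We reveal the bits of $j$, $I$ and $W$ only when they are needed, starting from the most significant. This does not change the outcome of any comparison. A partly revealed integer is stored as the dyadic interval known to contain it. Initially this is the block for $j$ and the piece for $I$, and each new bit halves it. The test $j=0$ reads bits until a one appears or none remain, which takes at most two bits on average.

Now consider one iteration of \runtest{}. Condition on the complete values of all earlier variables, including their unrevealed bits. The new pair $(I,W)$ is independent of these.

\emph{The comparison $I<\prev$.}
Two dyadic intervals are nested or disjoint. While the two intervals meet and are not both singletons, halve a longest one. At most $\log_2M$ halvings involve an interval longer than $L$. Let $D$ be the number of leading bits on which the positions of $I$ and $\prev$ within $P$ agree, with $D=0$ if $\prev\notin P$. At most $2(D+1)$ further halvings take place. Since $\Pr(D\ge\ell)\le2^{-\ell}$, the expected number of halvings is at most $\log_2M+4$.

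\emph{The comparison $W<Lx_I$.}
For $\ell=0,1,\dots,\log_2L$ in turn, let $[i_0,i_1]$ be the dyadic subinterval of $P$ of length $L2^{-\ell}$ that contains $I$. Let $w$ be $W$ truncated to $\ell$ bits. Answer yes if $w+2^{-\ell}\le Lx_{i_0}$, and answer no if $w\ge Lx_{i_1}$. These answers are correct because $x_i$ is nondecreasing on $P$.

If neither case applies, then $Lx_{i_0}-2^{-\ell}<W<Lx_{i_1}+2^{-\ell}$. By Lemma~\ref{lem:factors}(b), the differences $Lx_{i_1}-Lx_{i_0}$ sum to at most $1$ over the $2^\ell$ equally likely subintervals. So level $\ell$ leaves the comparison undecided with probability at most $3\cdot2^{-\ell}$. The expected number of levels is $\Oh(1)$.

Suppose that the last level is undecided. Then $I$ is known, and $W=w+W'/L$ with $W'$ uniform on $[0,1)$. It remains to decide whether $W'<z$, where $z=L(Lx_I-w)\in(0,1)$. Repeatedly read the next bit $\xi$ of $W'$ and replace $z$ by $2z-\xi$. Answer yes once $z\ge1$, and no once $z\le0$. Each bit ends this loop with probability at least $\frac12$. The denominator of $z$ stays fixed and $-1<z<2$, so the memory stays bounded however long the loop runs.

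\emph{Total cost.}
An iteration thus has conditional expected cost $\Oh(\log M)$, both in operations and in random bits. A round has $(t+1)s/L\le(t+1)M\le8(t+1)^2$ pieces, which are processed one at a time. By Lemma~\ref{lem:run}, the expected cost of a round is
\[
\Oh\Bigl(\sum_{t\ge0}2^{-t}(t+1)^2\log(t+2)\Bigr)=\Oh(1).
\]
Equation~\eqref{eq:round}, which uses only Lemmas~\ref{lem:factors} and~\ref{lem:run}, bounds the expected number of rounds by $16$. By Wald's identity, all rounds together have expected cost $\Oh(1)$. After acceptance, the at most $\log_2s$ unrevealed bits of $j$ are drawn in one operation. \qed
\end{proof}

\section{Case Study: DNF Counting}\label{sec:case}

The counter \texttt{APSEst}~\cite{MVC21} draws a Binomial sample for each clause of a DNF formula. If the formula has $v$ variables, then $n\le2^v$ is the number of solutions of the clause, and $p$ is a power of $\frac12$. The variant in~\cite{SCM25} sets aside part of its failure probability for the sampler. It adds up the bounds~\eqref{eq:scm} over all calls, and it aborts if the sum exceeds this budget. Theorem~\ref{thm:exact} removes the need for a budget.

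\begin{corollary}
Let $\beta\ge\max(v,2)$. If \texttt{APSEst} draws its Binomial samples with \exact{}, then its output has the same distribution as with an ideal sampler. Each sample takes $\Oh(1)$ expected steps.
\end{corollary}
\begin{proof}
Calls with $n=0$ or $p=1$ are deterministic. Every other call satisfies the hypotheses of Theorem~\ref{thm:exact}. Its output therefore has the ideal law conditionally on the preceding execution, and the claim follows by induction on the calls. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the order of the statistical distance of the standard Binomial sampler at logarithmic precision, with no stochastic model of rounding. A loss of order $n\ln n\cdot2^{-\beta}$ arises as soon as log-factorials are stored as floating-point numbers. This loss is not a cost of constant-time sampling as such. An exact constant-time sampler exists at every precision that can represent the output.

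\paragraph*{Limitations and Future Work}
Theorems~\ref{thm:upper} and~\ref{thm:lower} concern Algorithm~\ref{alg:std} with ideal uniform inputs, as in~\cite{SCM25}. Library code with additional shortcuts needs its own analysis. Theorem~\ref{thm:lower} is asymptotic and does not cover precisions much larger than $\log n$. We have not optimized the constants of \exact{} or measured its speed. The run test applies to any product of factors close to one, so the Poisson, hypergeometric and negative binomial distributions are natural next cases.

\appendix
\section{Extended Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:diff}}

Implied constants depend only on $K$. Let $F(x)=\ln\Gamma(x+1)+\ln\Gamma(n-x+1)$, so that $\ln\bb(k)+F(k)$ is affine in $k$. For even $r\ge2$, the series for the polygamma functions gives
\[
F^{(r)}(x)=(r-1)!\sum_{i\ge1}\bigl((x+i)^{-r}+(n-x+i)^{-r}\bigr).
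\]
Put $\Phi_r=(r-2)!\,\bigl((np)^{1-r}+(nq)^{1-r}\bigr)$. We have $\sigma^2\le np\le2\sigma^2$ and $nq\ge np$. Hence $\Phi_r=\Theta(\sigma^{2-2r})$ for $r\le K+3$. Comparing the sums with integrals gives $F^{(r)}(x)=(1+o(1))\Phi_r$, uniformly for $|x-np|\le K\sigma$. By the mean value theorem for finite differences,
\begin{equation}\label{eq:mvt}
|\nabla_\ell^r\ln\bb(k)|=(1+o(1))\,\ell^r\Phi_r\qquad\text{whenever }k,\,k+r\ell\in J .
\end{equation}

Let $r\ge2$ be the least even integer with $\Phi_r\le\Delta/3$. The even integer $r'$ in $(K/2+1,K/2+3]$ has $2r'-2>K$. Since $\Delta\ge\sigma^{-K}$, it follows that $r\le r'\le K+3$ for large $\sigma$. Let $\ell_0\ge1$ be the largest integer with $\ell_0^r\Phi_r\le\Delta/3$. Let $\ell_1=\lfloor|J|/(2r)\rfloor=\Omega(\sigma)$, and take $\ell=\min(\ell_0,\ell_1)$. Then $r\ell\le|J|/2$, and~\eqref{eq:mvt} gives the upper bound $\Delta/2$.

For the lower bound it suffices to show that $\ell^r\Phi_r=\Omega(\Delta)$.
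\begin{itemize}
\item If $\ell=\ell_0$, then $(2\ell)^r\Phi_r>\Delta/3$ by the maximality of $\ell_0$.
\item If $\ell=\ell_1$ and $r=2$, then $\ell^r\Phi_r=\Omega(1)$, while $\Delta\le1$.
\item If $\ell=\ell_1$ and $r\ge4$, then $\ell^r\Phi_r=\Omega(\sigma^{2-r})$. The minimality of $r$ gives $\Delta<3\Phi_{r-2}=\Oh(\sigma^{6-2r})$, and $6-2r\le2-r$. \qed
\end{itemize}

\subsection*{H\"ormann's Hat Has Slack 4}

The hat specified in~\cite{SCM25} is given by
\[
G(u)=\Bigl(\frac{2\lambda}{1/2-|u|}+\mu\Bigr)u+np+\tfrac12,\qquad G'(u)=\frac\lambda{(1/2-|u|)^2}+\mu,
\]
where $\lambda=0.062744\,\sigma+\Oh(1)$ and $\mu=2.53\,\sigma+\Oh(1)$. For large $\sigma$ we have $G(0.48)>np+4.2\sigma$, and $G'\le160\sigma$ on $[0,0.48]$. So $h\ge1/(160\sigma)$ on $[np+3\sigma,np+4\sigma]$. On that interval,~\eqref{eq:llt} gives $\bb(\lfloor x\rfloor)\le0.0045/\sigma<\frac34h(x)$. Since $\alpha\ge1$, the hat has slack $4$, and hence slack $K$ for every $K\ge4$.

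\end{document}
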